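\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\YY{\mathbb{Y}}
\def\PP{\mathbb{P}}
\def\Sd{\mathbb{S}^d}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\Hol{\mathrm{Hol}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\res}{Res}

\title{An Elementary Proof of Sharp Approximation on the Sphere by\\
Linearized Shallow Networks with Analytic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Li, Mao and Xu on shallow networks
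$f_n(\eta)=\sum_{j=1}^na_j\sigma(\theta_j^*\cdot\eta)$ with an analytic
activation and fixed quasi-uniform directions on $\Sd$. For spectrally
compatible targets, the theorem asserts that
\[
\|f-f_n\|_{\cH^s(\Sd)}\lesssim n^{-\frac{r-s}{d}}\|f\|_{\cH^r(\Sd)},
\qquad 0\le s\le r,
\]
with an explicit bound on the outer coefficients. Our proof needs no positive
quadrature formula, no Marcinkiewicz--Zygmund inequality in an integral norm,
and no estimate for kernel matrices. It uses Bernstein's inequality on a great
circle, one linear system, and the triangle inequality. The rate for analytic
targets follows from the same estimate.

We also give short proofs of the accompanying results on ultraspherical
coefficients. They follow from one calculus identity, which writes the Cauchy
kernel as an integral of Poisson kernels. For $\tanh$, the logistic sigmoid and
$\arctan$, each coefficient is then a sum or an integral of terms of one sign,
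so the numerical verifications in the original argument are not needed.
\end{abstract}

\section{Introduction}

A shallow neural network becomes a linear model once its inner parameters are
fixed. On the unit sphere $\Sd\subset\RR^{d+1}$, an activation $\sigma$ and
directions $\theta_1^*,\dots,\theta_n^*\in\Sd$ generate the space
\begin{equation}
L_n^\sigma=\Big\{\eta\mapsto\sum_{j=1}^na_j\sigma(\theta_j^*\cdot\eta):
a_j\in\RR\Big\}.
\end{equation}
The basic question is whether $L_n^\sigma$ approximates smooth functions as well
as a space of spherical polynomials of comparable dimension, and how large the
coefficients $a_j$ must be.

The answer depends on the ultraspherical coefficients $\widehat\sigma(m)$.
When they decay exponentially, Mhaskar, Narcowich and Ward \cite{MNW99} obtained
the optimal order $n^{-r/d}$ in $\cL^p$ for targets of smoothness $r$. For
ReLU$^k$, whose coefficients decay algebraically, Liu, Mao and Xu \cite{LiuMX}
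proved $\cH^s$ estimates with coefficient control for a bounded range of $r$.
Smooth activations on Euclidean domains are treated in \cite{FW,LMXdomain}.

Recently, Li, Mao and Xu \cite{LMX} considered activations whose nonzero
coefficients have size $m^\alpha\rho^{-m}$, with arbitrary signs. Their main
theorem states that, for quasi-uniform directions, each $f\in\cH^r(\Sd)$ whose
spectrum lies in that of $\sigma$ has an approximant $f_n\in L_n^\sigma$ with
\begin{equation}\label{eq:intro}
\|f-f_n\|_{\cH^s}\lesssim n^{-\frac{r-s}{d}}\|f\|_{\cH^r},\qquad
\Big(n\sum_{j=1}^na_j^2\Big)^{1/2}\lesssim\rho^{C_3n^{1/d}}\|f\|_{\cL^2}.
\end{equation}
They also prove an exponential rate for analytic targets, determine the
asymptotics of $\widehat\sigma(m)$ caused by a pair of imaginary poles, and
verify their hypothesis for five standard activations. We reprove all four
theorems at full strength, by simpler arguments.

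The main simplification concerns \eqref{eq:intro}. In \cite{LMX}, the harmonics
of $f$ are reproduced up to a degree $J\simeq n^{1/d}$, and the unwanted
harmonics of the network begin at degree $J+1$. No power of $J$ may be lost in
estimating them. That proof therefore imports a positive quadrature formula with
weights of size $n^{-1}$ (see \cite{MNW01,NPW}), and bounds weighted kernel
matrices separately in two ranges of degrees. We reproduce $f$ up to a degree
$K\simeq n^{1/d}$ and make the network vanish in degrees $K+1,\dots,2K$. The
coefficients then have size about $\rho^K$, while the uncontrolled part of each
neuron has size about $\rho^{-2K}$. Polynomial losses become harmless, so a crude
solution of the moment equations suffices. Lemma~\ref{lem:moments} produces one
in a few lines, without any quadrature rule.

The second simplification concerns the activations. The argument of \cite{LMX}
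starts from a hypergeometric contour formula \cite{CI,Wang}, uses a second contour
for $d=1$, and excludes zeros at low degrees by numerical bounds in three ranges
of $d$. We compute the coefficients of $(z-t)^{-1}$ by the fundamental theorem of
calculus. Cauchy's formula then gives the asymptotics in every dimension, and
partial fractions give the signs at every degree.

Several of the ideas are known. Dividing a polynomial by $\widehat\sigma$ and
discretizing is the scheme of \cite{MNW99}. A gap between the two degrees is used
by Mhaskar \cite{Mhaskar20}, for monotone coefficient sequences and with
quadrature measures whose total variation may grow polynomially. Polynomials are
also reproduced with exponentially small error in \cite{LMXdomain}, by means of a
Marcinkiewicz--Zygmund inequality. Lemma~\ref{lem:moments} is the norming-set
argument of Jetter, St\"ockler and Ward \cite{JSW}, with least squares in place
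of the Hahn--Banach theorem; for least-squares weights see also \cite{LeGiaM}.
The formula in Lemma~\ref{lem:cauchy} is equivalent to those of \cite{CI,Wang},
and the residue method for Chebyshev coefficients appears in \cite{Elliott}. Our
contribution is the observation that the norming-set argument and the gap already
give all of \eqref{eq:intro}, together with the direct proofs of
Lemma~\ref{lem:cauchy} and Theorem~\ref{thm:activations}. No result of the papers
just mentioned is used without proof.

Section~\ref{sec:prelim} fixes notation and solves the moment equations.
Section~\ref{sec:main} states the theorems, numbered as in \cite{LMX}, and
Section~\ref{sec:proofs} proves them. The whole proof of \eqref{eq:intro} consists
of Subsections~\ref{sub:points} and~\ref{sub:approx}. Section~\ref{sec:concl}
comments on the scope of the method.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge1$, $\lambda=\frac{d-1}{2}$ and $\NN_0=\{0,1,2,\dots\}$. We write
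$X\lesssim Y$ if $X\le CY$, where $C>0$ may depend on fixed data such as $d$,
$\sigma$ and the smoothness parameters, but not on $m$, $n$, $f$ or the
directions. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$.

\subsection{Spherical harmonics and ultraspherical polynomials}

The facts recalled here can be found in \cite[Chapter~IV]{SW}. We equip $\Sd$
with normalized surface measure, and write $\langle\cdot,\cdot\rangle$ for the
inner product of the real space $\cL^2=\cL^2(\Sd)$. Let $\Pi_m$ be the orthogonal
projection onto the space $\YY_m$ of spherical harmonics of degree $m$, which has
dimension $N(m)\lesssim(m+1)^{d-1}$. The spherical polynomials of degree at most
$L$ form the space $\PP_L=\bigoplus_{m\le L}\YY_m$. For $r\ge0$ and $\rho>1$, the
spaces $\cH^r$ and $\Hol_\rho$ are defined by the norms
\begin{equation}
\|f\|_{\cH^r}^2=\sum_{m\ge0}(m^{2r}+1)\|\Pi_mf\|_{\cL^2}^2,\qquad
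\|f\|_{\Hol_\rho}^2=\sum_{m\ge0}(\rho^{2m}+1)\|\Pi_mf\|_{\cL^2}^2.
\end{equation}

Let $p_m$ be the ultraspherical polynomial for which $p_m(\theta\cdot\eta)$ is the
reproducing kernel of $\YY_m$. Thus $p_m(\eta\cdot\circ)\in\YY_m$, and
\begin{equation}\label{eq:kernel}
\langle g,p_m(\eta\cdot\circ)\rangle=\Pi_mg(\eta),\qquad
\|p_m(\eta\cdot\circ)\|_{\cL^2}^2=\max_{[-1,1]}|p_m|=N(m).
\end{equation}
The generating function of these polynomials is the Poisson kernel:
\begin{equation}\label{eq:poisson}
\sum_{m\ge0}u^mp_m(t)=\frac{1-u^2}{(1-2ut+u^2)^{\lambda+1}},
\qquad 0\le u<1,\quad -1\le t\le1.
\end{equation}
They form an orthogonal basis of $\cL^2_{w_d}([-1,1])$, where
$w_d(t)=(1-t^2)^{\lambda-1/2}$. For $\sigma$ in this space we write
\[
\sigma=\sum_{m\ge0}\widehat\sigma(m)p_m,\qquad
E_\sigma=\{m\in\NN_0:\widehat\sigma(m)\ne0\}.
\]
A network $f_n=\sum_ja_j\sigma(\theta_j^*\cdot\circ)$ therefore has the components
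\begin{equation}\label{eq:network}
\Pi_mf_n(\eta)=\widehat\sigma(m)\sum_{j=1}^na_jp_m(\theta_j^*\cdot\eta).
\end{equation}
These vanish for $m\notin E_\sigma$, so the same must be asked of the target.

\begin{assumption}[Spectral compatibility]\label{ass}
The target $f$ satisfies $\Pi_mf=0$ whenever $\widehat\sigma(m)=0$.
\end{assumption}

\subsection{Scattered points and polynomial moments}\label{sub:points}

Let $\operatorname{dist}$ be the geodesic distance, and let
$h=\max_{\eta\in\Sd}\min_j\operatorname{dist}(\eta,\theta_j^*)$.

\begin{definition}
Fix $\gamma>0$ once and for all. The points $\{\theta_j^*\}_{j=1}^n$ are
quasi-uniform if $h\le\gamma\operatorname{dist}(\theta_i^*,\theta_j^*)$ for all
$i\ne j$.
\end{definition}

In that case the open caps of radius $h/(2\gamma)$ about the points are disjoint.
Comparing areas gives a constant $A=A(d,\gamma)$ with
\begin{equation}\label{eq:mesh}
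h\le An^{-1/d}.
\end{equation}
We use nothing else about the directions.

Recall Bernstein's inequality \cite[Chapter~4]{DL}: a trigonometric polynomial $T$
of degree at most $L$ satisfies $\|T'\|_\infty\le L\|T\|_\infty$.

\begin{lemma}[cf.\ \cite{JSW}]\label{lem:moments}
Let $L\in\NN_0$ satisfy $Lh\le\frac12$. For every $g\in\cL^2$ there is a vector
$a\in\RR^n$, depending linearly on $g$, such that $\|a\|_2\le2\|g\|_{\cL^2}$ and
\begin{equation}\label{eq:moments}
\sum_{j=1}^na_jp(\theta_j^*)=\langle g,p\rangle,\qquad p\in\PP_L.
\end{equation}
\end{lemma}

\begin{proof}
Put $[p,q]=\sum_jp(\theta_j^*)q(\theta_j^*)$. Given $p\in\PP_L$, let $|p|$ attain
its maximum at $\eta$, and choose $\theta_j^*$ within distance $h$ of $\eta$. On a
great circle through these points, $p$ is a trigonometric polynomial of degree at
most $L$ in arc length. Hence
$|p(\eta)-p(\theta_j^*)|\le Lh\|p\|_\infty\le\frac12\|p\|_\infty$, and so
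\[
\|p\|_{\cL^2}\le\|p\|_\infty\le2|p(\theta_j^*)|\le2[p,p]^{1/2}.
\]
Thus $[\cdot,\cdot]$ is an inner product on $\PP_L$, and there is a unique
$q\in\PP_L$ with $[q,p]=\langle g,p\rangle$ for all $p\in\PP_L$. The numbers
$a_j=q(\theta_j^*)$ satisfy \eqref{eq:moments}, and
\[
\|a\|_2^2=[q,q]=\langle g,q\rangle\le\|g\|_{\cL^2}\|q\|_{\cL^2}
\le2\|g\|_{\cL^2}\|a\|_2.\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

The four theorems below are Theorems~1--4 of \cite{LMX}. We use powers of $m+1$
rather than $m$, so that the estimates also make sense at $m=0$.

\subsection{Ultraspherical coefficients and imaginary poles}

For $v\in\CC$ with $|v|<1$, define, using principal powers,
\begin{equation}\label{eq:B}
B_m(v)=
\begin{cases}
\displaystyle2\lambda\int_0^1x^m(1-x)^{\lambda-1}(1-vx)^{\lambda-1}\,dx,&d\ge2,\\[8pt]
2(1-v)^{-1},&d=1.
\end{cases}
\end{equation}
For $y>0$, put
\begin{equation}
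\kappa(y)=y+\sqrt{y^2+1},\qquad
b_m(y)=\kappa(y)^{-m-1}B_m\big(-\kappa(y)^{-2}\big).
\end{equation}
The Bernstein ellipse with parameter $R>1$ is
$\cE_R=\{\frac12(u+u^{-1}):|u|=1/R\}$. The points $\pm iy$ lie inside it exactly
when $\kappa(y)<R$.

\begin{theorem}\label{thm:poles}
Let $\sigma$ be real on $[-1,1]$. Suppose that it is analytic on and inside
$\cE_R$, apart from two simple poles $\pm iy$ with $y>0$ and $\kappa(y)<R$. Put
$c=\res(\sigma,iy)$. Then
\begin{equation}\label{eq:asymptotic}
\widehat\sigma(m)=-2\re\big(c(-i)^{m+1}\big)\,b_m(y)
+\mathcal O\big((m+1)^{-\lambda}R^{-m}\big).
\end{equation}
In particular, $|\widehat\sigma(m)|\simeq(m+1)^{-\lambda}\kappa(y)^{-m}$ for all
large odd $m$ if $\re c\ne0$, and for all large even $m$ if $\im c\ne0$.
\end{theorem}

The leading term is the one in \cite{LMX}: there $\rho_*=\kappa(y)$, and the
constant $C_1$ reduces to $4\lambda$ by the duplication formula for $\Gamma$. For
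the standard activations, the two-sided estimate holds at every degree of the
spectrum.

\begin{theorem}\label{thm:activations}
Each activation in the table has the indicated set $E_\sigma$, and satisfies
\[
(-1)^{\lfloor m/2\rfloor}\,\widehat\sigma(m)\simeq(m+1)^\alpha\rho^{-m},
\qquad m\in E_\sigma.
\]
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c}
\sigma(t)&E_\sigma&\alpha&\rho\\\hline
\tanh t&2\NN_0+1&-\lambda&\kappa(\pi/2)\\
1/(1+e^{-t})&\{0\}\cup(2\NN_0+1)&-\lambda&\kappa(\pi)\\
1/(1+t^2)&2\NN_0&-\lambda&1+\sqrt2\\
t/(1+t^2)&2\NN_0+1&-\lambda&1+\sqrt2\\
\arctan t&2\NN_0+1&-\lambda-1&1+\sqrt2
\end{array}
\]
\end{theorem}

\subsection{Approximation rates for Sobolev and analytic targets}

The next statement is the main theorem. It places no condition on the set
$E_\sigma$ or on the signs of the coefficients.

\begin{theorem}\label{thm:sobolev}
Let $d,n\ge1$ and $0\le s\le r$, and let $\{\theta_j^*\}_{j=1}^n\subset\Sd$ be
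quasi-uniform. Let $\sigma\in\cL^2_{w_d}([-1,1])$ satisfy, for some $\rho>1$ and
$\alpha\in\RR$,
\begin{equation}\label{eq:decay}
|\widehat\sigma(m)|\simeq(m+1)^\alpha\rho^{-m},\qquad m\in E_\sigma.
\end{equation}
If $f\in\cH^r$ satisfies Assumption~\ref{ass}, then there is a network
$f_n=\sum_{j=1}^na_j\sigma(\theta_j^*\cdot\circ)$ with
\begin{equation}\label{eq:coefbound}
\Big(n\sum_{j=1}^na_j^2\Big)^{1/2}\lesssim\rho^{C_3n^{1/d}}\|f\|_{\cL^2}
\end{equation}
and
\begin{equation}\label{eq:sobolev}
\|f-f_n\|_{\cH^s}\lesssim n^{-\frac{r-s}{d}}\|f\|_{\cH^r}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:analytic}
If, in addition, $f\in\Hol_{\rho_0}$ with $1<\rho_0\le\rho$, then the same network
satisfies
\begin{equation}\label{eq:analytic}
\|f-f_n\|_{\cH^s}\lesssim\rho_0^{-C_4n^{1/d}}\|f\|_{\Hol_{\rho_0}}.
\end{equation}
\end{theorem}

The proof gives $C_3=5/(16A)$ and $C_4=1/(8A)$, with $A$ as in \eqref{eq:mesh}.
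With the quasi-uniformity constant fixed, both depend on $d$ alone. The map
$f\mapsto f_n$ is linear and does not depend on $r$, $s$ or $\rho_0$.

\begin{corollary}
Theorems~\ref{thm:sobolev} and~\ref{thm:analytic} apply, with the values of $\rho$
in the table, to odd targets for $\tanh t$, $1/(1+e^{-t})$, $t/(1+t^2)$ and
$\arctan t$, and to even targets for $1/(1+t^2)$. For $(1+t)/(1+t^2)$ they apply
with $\rho=1+\sqrt2$ and no parity restriction.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:activations} gives \eqref{eq:decay}. The last activation is the
sum of the two rational ones, whose spectra partition $\NN_0$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

The two subsections are independent of each other.

\subsection{Proofs of the coefficient theorems}

Let $k_z(t)=(z-t)^{-1}$ for $t\in[-1,1]$ and $z\in\CC\setminus[-1,1]$.

\begin{lemma}\label{lem:cauchy}
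If $z=\frac12(u+u^{-1})$ with $0<|u|<1$, then
$\widehat{k_z}(m)=u^{m+1}B_m(u^2)$ for all $m\in\NN_0$.
\end{lemma}

\begin{proof}
Since $k_z(t)=2u/(1-2ut+u^2)$, both sides are holomorphic in $|u|<1$, and we may
assume $0<u<1$. For $d=1$ the claim is \eqref{eq:poisson}. For $d\ge2$ and
$0\le x\le1$, put
\[
D(x)=1-2uxt+u^2x^2,\qquad Q(x)=(1-x)(1-u^2x)=D(x)-2u(z-t)x.
\]
Since $(x/D)'=(1-u^2x^2)/D^2$, we have
\[
\frac{d}{dx}\Big(\frac QD\Big)^{\lambda}
=-2\lambda u(z-t)\,Q^{\lambda-1}\,\frac{1-u^2x^2}{D^{\lambda+1}}.
\]
The function $(Q/D)^\lambda$ equals $1$ at $x=0$ and $0$ at $x=1$. The last
fraction is the Poisson kernel \eqref{eq:poisson} at $ux$. Integrating over
$[0,1]$ therefore gives
\[
\frac1{z-t}=2\lambda u\int_0^1Q(x)^{\lambda-1}\sum_{m\ge0}(ux)^mp_m(t)\,dx.
\]
The series converges uniformly in $(x,t)$ and $Q^{\lambda-1}$ is integrable, so we
may integrate term by term.
\end{proof}

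We record two consequences. For $\lambda>0$, the beta integral satisfies
$\int_0^1x^m(1-x)^{\lambda-1}dx\simeq(m+1)^{-\lambda}$. If $|v|=R^{-2}$ and
$0\le x\le1$, then $1-R^{-2}\le|1-vx|\le2$. Hence, in every dimension,
\begin{equation}\label{eq:ellipse}
|\widehat{k_z}(m)|\lesssim(m+1)^{-\lambda}R^{-m}
\qquad\text{uniformly for }z\in\cE_R.
\end{equation}
The point $z=iy$ corresponds to $u=-i/\kappa(y)$. Then $v=u^2\in(-1,0)$ and
$1\le1-vx\le2$, so
\begin{equation}\label{eq:axis}
\widehat{k_{iy}}(m)=(-i)^{m+1}b_m(y),\qquad
b_m(y)\simeq(m+1)^{-\lambda}\kappa(y)^{-m-1},
\end{equation}
uniformly for $y>0$ and $m\in\NN_0$.

\begin{proof}[Proof of Theorem~\ref{thm:poles}]
By reflection, the residue of $\sigma$ at $-iy$ is $\bar c$. For $t\in[-1,1]$,
the residue theorem applied to $\sigma(z)/(z-t)$ gives
\[
\sigma(t)=-2\re\big(c\,k_{iy}(t)\big)
+\frac1{2\pi i}\oint_{\cE_R}\sigma(z)k_z(t)\,dz.
\]
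Taking the $m$th coefficient and using \eqref{eq:ellipse} and \eqref{eq:axis}
proves \eqref{eq:asymptotic}. The last assertion follows because $\kappa(y)<R$,
and because $|\re(c(-i)^{m+1})|$ equals $|\re c|$ for odd $m$ and $|\im c|$ for
even $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:activations}]
Let $\phi_y(t)=t/(t^2+y^2)$ and $\psi_y(t)=y/(t^2+y^2)$, so that
$k_{iy}=-\phi_y-i\psi_y$. The real and imaginary parts of \eqref{eq:axis} give
\begin{equation}\label{eq:rational}
\widehat{\phi_y}(m)=\sin\Big(\frac{m\pi}2\Big)b_m(y),\qquad
\widehat{\psi_y}(m)=\cos\Big(\frac{m\pi}2\Big)b_m(y).
\end{equation}
Taking $y=1$ settles the two rational activations.

The signs in \eqref{eq:rational} do not depend on $y$, and the other three
activations are, up to a constant, positive superpositions of the $\phi_y$:
\[
\tanh t=2\sum_{k\ge0}\phi_{(2k+1)\pi/2}(t),\qquad
\frac1{1+e^{-t}}=\frac12+2\sum_{k\ge0}\phi_{(2k+1)\pi}(t),\qquad
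\arctan t=\int_1^\infty\phi_y(t)\,dy.
\]
The first formula is the classical partial fraction expansion, the second follows
from $1/(1+e^{-t})=\frac12+\frac12\tanh\frac t2$, and the third is a direct
integration. All three converge uniformly on $[-1,1]$, where $|\phi_y|\le y^{-2}$,
so coefficients may be taken termwise. The even coefficients vanish, except that
$\widehat\sigma(0)=\frac12$ for the logistic sigmoid.

Let $m$ be odd. For $y\in\{\pi/2,\pi\}$, estimate \eqref{eq:axis} gives
\[
\sum_{k\ge0}b_m\big((2k+1)y\big)\simeq(m+1)^{-\lambda}\kappa(y)^{-m-1}
\sum_{k\ge0}\Big(\frac{\kappa(y)}{\kappa((2k+1)y)}\Big)^{m+1}.
\]
The last sum lies between $1$ and its value at $m=1$, which is finite since
$\kappa(x)\ge2x$. This settles $\tanh$ and the logistic sigmoid. For $\arctan$,
substitute $x=\kappa(y)$, so that $dy=\frac12(1+x^{-2})\,dx$. Then
\[
\int_1^\infty b_m(y)\,dy\simeq(m+1)^{-\lambda}\int_{1+\sqrt2}^\infty x^{-m-1}\,dx
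\simeq(m+1)^{-\lambda-1}(1+\sqrt2)^{-m}.\qedhere
\]
\end{proof}

\subsection{Proofs of the approximation theorems}\label{sub:approx}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
Put
\[
K=\Big\lfloor\frac{n^{1/d}}{4A}\Big\rfloor,\qquad
P=\sum_{m\le K}\Pi_mf,\qquad
g=\sum_{m\le K,\ m\in E_\sigma}\frac{\Pi_mf}{\widehat\sigma(m)}.
\]
Then $K+1\simeq n^{1/d}$, and $2Kh\le\frac12$ by \eqref{eq:mesh}. Let $a$ be the
vector given by Lemma~\ref{lem:moments} for this $g$ and $L=2K$. By the lower
bound in \eqref{eq:decay},
\begin{equation}\label{eq:a}
\|a\|_1\le\sqrt n\,\|a\|_2\le2\sqrt n\,\|g\|_{\cL^2}
\lesssim(K+1)^{\frac d2+|\alpha|}\rho^K\|f\|_{\cL^2}
\lesssim\rho^{5K/4}\|f\|_{\cL^2}.
\end{equation}
This proves \eqref{eq:coefbound}.

For $m\le2K$, equations \eqref{eq:network}, \eqref{eq:moments} and
\eqref{eq:kernel} give $\Pi_mf_n=\widehat\sigma(m)\Pi_mg$, which equals $\Pi_mP$
by Assumption~\ref{ass}. For $m>2K$, we have $\Pi_mP=0$, and the triangle
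inequality in \eqref{eq:network} and the upper bound in \eqref{eq:decay} give
\[
\|\Pi_mf_n\|_{\cH^s}\le|\widehat\sigma(m)|\sqrt{(m^{2s}+1)N(m)}\;\|a\|_1
\lesssim\rho^{-7m/8}\|a\|_1.
\]
Summing over $m>2K$ and using \eqref{eq:a}, we obtain
\begin{equation}\label{eq:key}
\|f_n-P\|_{\cH^s}\lesssim\rho^{-7K/4}\|a\|_1\lesssim\rho^{-K/2}\|f\|_{\cL^2}.
\end{equation}

Finally, $m^{2s}+1\le2(K+1)^{2s-2r}m^{2r}$ for $m>K$, so
$\|f-P\|_{\cH^s}\le\sqrt2\,(K+1)^{s-r}\|f\|_{\cH^r}$. Since
$\rho^{-K/2}\lesssim(K+1)^{s-r}\simeq n^{-\frac{r-s}{d}}$, adding \eqref{eq:key}
proves \eqref{eq:sobolev}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
For $m>K$ we have $m^{2s}+1\lesssim\rho_0^m\le\rho_0^{-K}\rho_0^{2m}$, so
$\|f-P\|_{\cH^s}\lesssim\rho_0^{-K/2}\|f\|_{\Hol_{\rho_0}}$. Add \eqref{eq:key},
and use $\rho\ge\rho_0$ and $K>n^{1/d}/(4A)-1$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

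Both approximation theorems reduce to \eqref{eq:key}: the space $L_n^\sigma$
contains every compatible polynomial of degree at most $K$, up to an exponentially
small relative error. The rates are then those of polynomial truncation. The
directions enter only through the covering bound \eqref{eq:mesh}, so
Theorems~\ref{thm:sobolev} and~\ref{thm:analytic} hold for all point sets
satisfying that bound, whether or not they are separated.

The proof is short because exponential decay absorbs the polynomial factors lost
in \eqref{eq:a} and in the triangle inequality. For the same reason, it does not
recover the sharp ReLU$^k$ rates of \cite{LiuMX}, where the decay is algebraic.
Nor does it identify the best constants $C_3$ and $C_4$, or decide the question
raised in \cite{LMX} of whether the rate for analytic targets saturates.

\end{document}
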